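# A Short Proof of a Corrected Privacy Theorem for Plausible Private ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plausible Private ADMM (PP-ADMM), due to Ding, Wang, Liang, Bi and Pan, trains a classifier over a network of agents that solve their perturbed local problems only approximately. Its main theorem asserts $T(\rho_{i1}+\rho_{i2})$-zero-concentrated differential privacy (zCDP) for agent $i$ after $T$ iterations. We show that this assertion is false in its stated generality, even for logistic regression with an exact solver, so it cannot be proved at full strength. We give a short proof of a corrected bound for the same algorithm under the same hypotheses. The proof reduces objective perturbation to one Gaussian integral on the real line. The corrected bound implies the original conclusion on an explicit parameter range, which includes the setting its authors selected for their experiments. After a recalibration, it gives that conclusion for all privacy parameters.

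## 1 Introduction

When training data are spread over many owners, the Alternating Direction Method of Multipliers (ADMM) lets them fit a common model without pooling their records. Each agent repeatedly solves a local problem and sends the solution to its neighbors. These messages depend on private data, so differentially private versions of ADMM randomize them, often by adding a random linear term to the local objective [14, 15].

Earlier work on this technique, called objective perturbation, falls into two groups. The first group concerns the exact minimizer. Chaudhuri et al. [5] analyzed it by a $d$-dimensional change of variables and a comparison of Hessian determinants. Kifer et al. [11] treated Gaussian noise and used a limiting argument to admit less smooth regularizers. Agarwal et al. [1] and Redberg et al. [12] pointed out that the Gaussian analysis must account for the dependence between the noise and the minimizer. Redberg et al. proved a Rényi bound that does so. Dwork et al. [8] refined it and obtained the zCDP parameter

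$$\ln(1+\kappa)+\sqrt{2/\pi}\,s+s^2/2 \tag{1}$$

for adding or removing a sample. Here $s$ is one sample's gradient bound divided by the noise scale, and $\kappa$ is its curvature bound divided by the regularization. The papers [8, 12] are the closest to ours.

The second group allows inexact minimizers. Iyengar et al. [10] and Bassily et al. [3] mask the optimization error with a second noise vector, as do [6, 12]. Watkins and Arora [13] analyze a gradient descent iterate directly. Ding et al. [7] use the two-noise construction inside ADMM, and their main theorem is a zCDP guarantee for the resulting algorithm, PP-ADMM.

However, that guarantee is quadratic in the privacy budget, whereas (1) has linear terms and does not imply it. The proof sketch in [7] assigns a cost $\rho_{i1}$ to the exact minimizer and a cost $\rho_{i2}$ to the optimization error. (The version available to us does not contain the appendix to which the sketch refers.) Neither assignment is valid in general.

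In this paper we correct the theorem and prove the corrected form directly. Our contributions are as follows.

- We bound the privacy loss of PP-ADMM for every admissible parameter choice and every optimizer. The main step replaces (1) by the purely quadratic $s^2/2+7\kappa^2/4$. We know of no earlier zCDP bound of this order for Gaussian objective perturbation.
- The proof rests on the observation that one sample displaces the noise along one fixed line. It needs no Hessian, determinant, multivariate change of variables or smoothing of the regularizer, and it cites no result on objective perturbation.
- We recover the conclusion of [7] under an explicit condition, and give two counterexamples to the unconditional statement.

Section 2 fixes the setting. Section 3 recalls the algorithm and proves its privacy guarantee. Section 4 gives the counterexamples, and Section 5 concludes.

## 2 Problem Formulation and Preliminaries

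We keep the hypotheses of [7]. There are $N$ agents on a connected undirected graph. Agent $i$ has neighbor set $\mathscr B_i$ and a dataset $D_i$ of $n_i$ samples $(x,y)$, where $x\in\mathbb R^d$, $\|x\|\le1$ and $y\in\{-1,1\}$. A sample enters only through $z=yx$, and we identify it with $z$. The local risk is

$$f_i(\theta)=\frac1{n_i}\sum_{z\in D_i}\mathscr L(z^\top\theta)+\frac{\hat\lambda}{N}\mathscr R(\theta).$$

The loss satisfies $|\mathscr L'|\le1$ and $0<\mathscr L''\le c_1$. The regularizer $\mathscr R$ is differentiable and $1$-strongly convex.

### 2.1 ADMM

Fix $\eta>0$, data-independent starting points $\theta_i^0$, and $\lambda_i^0=0$. In iteration $t+1$ of non-private ADMM, agent $i$ broadcasts the minimizer $\theta_i^{t+1}$ of

$$\mathcal L_{non}(\theta,D_i)=f_i(\theta)+2(\lambda_i^t)^\top\theta+\eta\sum_{j\in\mathscr B_i}\Big\|\tfrac12(\theta_i^t+\theta_j^t)-\theta\Big\|^2,$$

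and then sets

$$\lambda_i^{t+1}=\lambda_i^t+\frac\eta2\sum_{j\in\mathscr B_i}(\theta_i^{t+1}-\theta_j^{t+1}). \tag{2}$$

Put $\mu_i=\hat\lambda/N+2\eta|\mathscr B_i|$. The function $\mathcal L_{non}$ is $\mu_i$-strongly convex, and remains so when a loss term is deleted.

### 2.2 Differential Privacy

For random variables $X,X'$ with densities $p,q$, the Rényi divergence of order $\tau>1$ is

$$\mathrm D_\tau(X\|X')=\frac1{\tau-1}\ln\int p^\tau q^{1-\tau}.$$

**Definition 1 (zCDP [4]).** A mechanism $\mathcal M$ is $\rho$-zCDP if $\mathrm D_\tau(\mathcal M(D)\|\mathcal M(D'))\le\rho\tau$ for all $\tau>1$ whenever $D'$ arises from $D$ by replacing one sample.

For us the output is the transcript of all broadcasts. A guarantee *for agent $i$* concerns replacements within $D_i$. We use the following general facts.

**Lemma 1 ([4]).**

1. *Gaussians.* $\mathrm D_\tau(\mathcal N(u,\sigma^2I)\|\mathcal N(v,\sigma^2I))=\tau\|u-v\|^2/(2\sigma^2)$.
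2. *Post-processing.* Applying the same measurable map to $X$ and $X'$ does not increase $\mathrm D_\tau$.
3. *Composition.* Suppose $\mathrm D_\tau(X\|X')\le A$, and for every $x$ the divergence of $Y$ given $X=x$ from $Y'$ given $X'=x$ is at most $B$. Then $\mathrm D_\tau((X,Y)\|(X',Y'))\le A+B$.
4. *Conversion.* $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differential privacy for every $\delta\in(0,1)$.

The next fact is needed only in Section 4.

**Lemma 2 ([9]).** On probability laws on $\mathbb R$, the divergence $\mathrm D_\tau$ is jointly lower semicontinuous under weak convergence.

We write $\phi_d$ for the standard Gaussian density on $\mathbb R^d$, put $\phi=\phi_1$, and let $\Phi$ be the distribution function of $\phi$.

## 3 Plausible Private ADMM

An *optimizer* $\mathscr O$ is any measurable rule that takes an objective and a tolerance $\beta>0$ and returns a point where the gradient has norm at most $\beta$. Randomized optimizers are covered by conditioning on their coins.

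> **Algorithm 1 (PP-ADMM [7]).** Given $\epsilon_{i1}>\epsilon_{i3}>0$, $\delta_{i1}\in(0,1)$, $\rho_{i2}>0$ and $\beta>0$, take
>
> $$\hat\lambda\ge\max_i\frac{2.8Nc_1}{(\epsilon_{i1}-\epsilon_{i3})n_i},\qquad \sigma_{i1}=\frac{2\sqrt{2\ln(1.25/\delta_{i1})}}{n_i\epsilon_{i3}},\qquad \sigma_{i2}=\frac{\beta}{\mu_i\sqrt{2\rho_{i2}}}. \tag{3}$$
>
> For $t=0,\dots,T-1$, every agent $i$ does the following.
>
> 1. Draw fresh independent $b_{i1}\sim\mathcal N(0,\sigma_{i1}^2I_d)$ and $b_{i2}\sim\mathcal N(0,\sigma_{i2}^2I_d)$.
> 2. Form $\mathcal L_{per}(\theta)=\mathcal L_{non}(\theta,D_i)+b_{i1}^\top\theta$ and compute $\hat\theta=\mathscr O(\mathcal L_{per},\beta)$.
> 3. Broadcast $\theta_i^{t+1}=\hat\theta+b_{i2}$.
> 4. After receiving the neighbors' broadcasts, update the dual variable by (2).

The main theorem of [7], stated first in its Section 3.1, is the following.

**Original claim.** *Algorithm 1 is $T(\rho_{i1}+\rho_{i2})$-zCDP for agent $i$, where $\rho_{i1}=\epsilon_{i1}^2/(4\ln(1/\delta_{i1}))$.*

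### 3.1 Privacy Analysis

We state the corrected theorem and reduce it to a bound for the exact minimizer. Two lemmas then prove that bound.

**Theorem 1.** *For any positive $\hat\lambda,\sigma_{i1},\sigma_{i2}$, the iteration in Algorithm 1 is $T\rho_i^*$-zCDP for agent $i$, where*

$$\rho_i^*=\frac{2}{n_i^2\sigma_{i1}^2}+\frac{7c_1^2}{n_i^2\mu_i^2}+\frac{2\beta^2}{\mu_i^2\sigma_{i2}^2}. \tag{4}$$

*With the calibration (3),*

$$\rho_i^*\le\frac{\epsilon_{i3}^2}{4\ln(1.25/\delta_{i1})}+(\epsilon_{i1}-\epsilon_{i3})^2+4\rho_{i2}. \tag{5}$$

*Proof.* Fix an iteration and condition on all earlier broadcasts, which determine the dual variables. The other agents' next messages are independent of agent $i$'s and have the same law under both datasets. So only agent $i$'s message contributes to the divergence.

Let $\tilde\theta$ be the exact minimizer of $\mathcal L_{per}$. Apply Lemma 4 below, taking $J$ to be $\mathcal L_{non}$ without the loss term of the replaced sample. It shows that revealing $\tilde\theta$ costs at most the first two terms of (4).

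Now condition also on $\tilde\theta$. For each dataset this determines $b_{i1}=-\nabla\mathcal L_{non}(\tilde\theta,D_i)$, and hence $\hat\theta$. Strong convexity gives $\|\hat\theta-\tilde\theta\|\le\beta/\mu_i$. The two conditional laws of the broadcast are therefore Gaussians with covariance $\sigma_{i2}^2I_d$ and means at most $2\beta/\mu_i$ apart. By Lemma 1, this costs at most the last term of (4).

Compose these two steps, discard $\tilde\theta$, and compose over the $T$ iterations. Finally, (5) follows by substituting (3) and using $\mu_i\ge\hat\lambda/N$ and $7<2.8^2$. ∎

The main estimate concerns a single real variable.

**Lemma 3.** *Let $h:\mathbb R\to[-s,s]$ be nondecreasing and $\kappa$-Lipschitz. Let $W$ solve $W+h(W)=Z$, where $Z\sim\mathcal N(0,1)$. Then $W$ has a positive density $p$, and for every real $a\notin[0,1]$,*

$$\int p^a\phi^{1-a}\le e^{a(a-1)r},\qquad\text{where } r=\tfrac12s^2+\tfrac74\kappa^2.$$

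*Proof.* The distribution function of $W$ is the Lipschitz function $\Phi(w+h(w))$. Hence $p=\phi(w+h)(1+h')$, with $0\le h'\le\kappa$ almost everywhere. Completing the square gives

$$p^a\phi^{1-a}=\phi(w)\,e^{-awh-ah^2/2}\,(1+h')^a=e^{a(a-1)h^2/2}\,\phi(w+ah)\,(1+h')^a. \tag{6}$$

Note that $a(a-1)>0$.

*Case $a\kappa\ge-2/3$.* Here $1+au\ge1/3$ for $0\le u\le\kappa$, so

$$\ln\frac{(1+h')^a}{1+ah'}=\int_0^{h'}\frac{a(a-1)\,u}{(1+u)(1+au)}\,du\le\tfrac32a(a-1)\kappa^2.$$

Thus (6) is at most $e^{a(a-1)r}$ times $\phi(w+ah)(1+ah')$. The latter is the derivative of $\Phi(w+ah(w))$, so it integrates to $1$.

*Case $a\kappa<-2/3$.* Here $(1+h')^a\le1$. The middle expression in (6) gives

$$\int p^a\phi^{1-a}\le e^{|a|s^2/2}\,\mathbb E\,e^{|a|s|Z|}\le2e^{a(a-1)s^2/2}.$$

This suffices because $\ln2<\frac79<\frac74a^2\kappa^2\le\frac74a(a-1)\kappa^2$. ∎

The $d$-dimensional problem reduces to this one when the minimizer is described by the gradient of the part of the objective that both datasets share.

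**Lemma 4.** *Let $J:\mathbb R^d\to\mathbb R$ be differentiable and $\mu$-strongly convex, and let $b\sim\mathcal N(0,\sigma^2I_d)$. Let $\theta_z$ minimize $J(\theta)+\frac1n\mathscr L(z^\top\theta)+b^\top\theta$. Then for $\|z\|,\|z'\|\le1$ and $\tau>1$,*

$$\mathrm D_\tau(\theta_z\|\theta_{z'})\le\tau\Big(\frac2{n^2\sigma^2}+\frac{7c_1^2}{n^2\mu^2}\Big).$$

*Proof.* By strong convexity, $\nabla J$ is a bijection of $\mathbb R^d$ whose inverse $G$ satisfies

$$\langle G(u)-G(v),u-v\rangle\ge\mu\|G(u)-G(v)\|^2.$$

So $G$ is monotone and $1/\mu$-Lipschitz. Put $W_z=\nabla J(\theta_z)/\sigma$ and $Z=-b/\sigma$. Since $\theta_z=G(\sigma W_z)$ and $G$ does not depend on $z$, it suffices to compare $W_z$ with $W_{z'}$. The optimality condition reads

$$W_z+\frac1{n\sigma}\mathscr L'\big(z^\top G(\sigma W_z)\big)\,z=Z.$$

Choose orthonormal coordinates with $z=\|z\|e_1$. The last $d-1$ coordinates of $W_z$ and $Z$ then coincide. Given that they equal $v$, the first coordinate of $W_z$ solves $w+h(w)=Z_1$, where

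$$h(w)=\frac{\|z\|}{n\sigma}\mathscr L'\big(z^\top G(\sigma w,\sigma v)\big).$$

The argument of $\mathscr L'$ is nondecreasing and $\sigma/\mu$-Lipschitz in $w$. Hence Lemma 3 applies with $s=1/(n\sigma)$ and $\kappa=c_1/(n\mu)$. Averaging over $v$ shows that $W_z$ has a positive density $p_z$ with

$$\int p_z^a\phi_d^{1-a}\le e^{a(a-1)r}\qquad(a\notin[0,1]). \tag{7}$$

This inequality does not depend on the coordinates, and it holds for $z'$ too. Take $a=2\tau-1$. Hölder's inequality, followed by (7) at $a$ and at $-a$, gives

$$\int p_z^\tau p_{z'}^{1-\tau}\le\Big(\int p_z^a\phi_d^{1-a}\Big)^{\tau/a}\Big(\int p_{z'}^{-a}\phi_d^{1+a}\Big)^{(\tau-1)/a}\le e^{4\tau(\tau-1)r}.$$

Since $4r=2s^2+7\kappa^2$, the lemma follows. ∎

A replaced sample belongs to one agent only. Theorem 1 and the conversion in Lemma 1 therefore give the guarantee for the whole network.

**Theorem 2.** *Algorithm 1 is $\rho$-zCDP with $\rho=T\max_i\rho_i^*$. It is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differentially private for every $\delta\in(0,1)$.*

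**Remark 1.** Several ingredients above come from earlier work.

- Splitting the release into the exact minimizer and the optimization error is due to [10] and is the plan of [7]. The cost $2\beta^2/(\mu_i^2\sigma_{i2}^2)$ appears in [12].
- The second case of Lemma 3 is the half-normal estimate of [12].
- Completing the square so that a probability density remains is familiar from Girsanov-type Rényi bounds; see, for example, [2, Appendix A.4].
- The Hölder step is the group privacy argument of [4]. Comparing both datasets with their common part is also used, for determinants, in [13].

What we add is the reduction to a line and the first case of Lemma 3. There the factor $(1+h')^a$ supplies the derivative needed to integrate $\phi(w+ah)$ exactly, which removes both linear terms of (1).

### 3.2 Recovering the Original Bound

**Corollary 1.** *PP-ADMM is $T(\rho_{i1}+\rho_{i2})$-zCDP for agent $i$ in each of the following cases.*

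*(a) Algorithm 1 is unchanged and*

$$\frac{\epsilon_{i3}^2}{4\ln(1.25/\delta_{i1})}+(\epsilon_{i1}-\epsilon_{i3})^2+3\rho_{i2}\le\rho_{i1}. \tag{8}$$

*(b) The privacy parameters are arbitrary, $\sigma_{i2}$ is twice its value in (3), and*

$$\hat\lambda\ge\frac{5.6Nc_1}{n_i}\sqrt{\frac{\ln(1/\delta_{i1})}{\epsilon_{i1}^2-\epsilon_{i3}^2}}. \tag{9}$$

*Proof.* Part (a) follows from (5). In part (b), the three terms of (4) are at most

$$\frac{\epsilon_{i3}^2}{4\ln(1/\delta_{i1})},\qquad\frac{\epsilon_{i1}^2-\epsilon_{i3}^2}{4\ln(1/\delta_{i1})},\qquad\rho_{i2},$$

and these sum to $\rho_{i1}+\rho_{i2}$. ∎

**Remark 2.** The experiments of [7] settle on $\delta_{i1}=10^{-4}$, $\epsilon_{i3}=0.99\epsilon_{i1}$, and a budget split with $\rho_{i2}\le\rho_{i1}/999$. The first two terms of (8) are then $(0.9569\ldots)\rho_{i1}$ and $(0.0036\ldots)\rho_{i1}$. So (8) holds whenever $\rho_{i2}\le0.013\rho_{i1}$, and the original claim is true in that setting.

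Also, (3) already implies (9) when $4\ln(1/\delta_{i1})(\epsilon_{i1}-\epsilon_{i3})\le\epsilon_{i1}+\epsilon_{i3}$. In that range, doubling $\sigma_{i2}$ is enough for every $\rho_{i2}$.

## 4 Limits of the Original Guarantee

We now show that the original claim fails for two independent reasons. Both examples have two adjacent agents with the same parameters and one sample each. We take $d=1$, $\theta_i^0=0$, $\mathscr R(\theta)=\theta^2/2$ and $c_1=1/4$. Fix any $\epsilon_{i1}>\epsilon_{i3}>0$, any $\eta>0$, and any $\hat\lambda$ allowed by (3). Writing $\mu=\mu_i$ and $\sigma=\sigma_{i1}$, the first objective of agent $i$ is

$$\mathcal L_{per}(\theta)=\tfrac\mu2\theta^2+\mathscr L(z\theta)+b_{i1}\theta.$$

### 4.1 The Exact Minimizer

**Theorem 3.** *Take the logistic loss $\mathscr L(u)=\ln(1+e^{-u})$, an exact solver, $\rho_{i2}=\rho_{i1}$ and $\beta=\mu\sqrt{2\rho_{i2}}$. For every fixed $T\ge1$, the original claim fails for all sufficiently small $\delta_{i1}$.*

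*Proof.* Here $\sigma_{i2}=1$. As $\delta_{i1}\to0$, we have $\sigma\to\infty$ and $\rho_{i1}=O(\sigma^{-2})$, while $\mu$ stays fixed. For $z\in\{0,1\}$, the minimizer has density

$$\frac1\sigma\,\phi\Big(\frac{\mu u+z\mathscr L'(u)}\sigma\Big)\big(\mu+z\mathscr L''(u)\big).$$

The density $q_z$ of the first broadcast is the convolution of this function with $\phi$. By dominated convergence, $\sigma q_z\to\phi(0)\big(\mu+z\,(\mathscr L''*\phi)\big)$ pointwise. Fatou's lemma gives

$$\liminf_{\sigma\to\infty}\ \sigma\big(e^{\mathrm D_2(q_1\|q_0)}-1\big)=\liminf_{\sigma\to\infty}\int\frac{(\sigma q_1-\sigma q_0)^2}{\sigma q_0}\ge\frac{\phi(0)}\mu\int(\mathscr L''*\phi)^2>0.$$

The original claim would give $\mathrm D_2(q_1\|q_0)\le4T\rho_{i1}=O(\sigma^{-2})$, making the left side zero. ∎

### 4.2 The Optimization Error

**Theorem 4.** *Fix any $\delta_{i1}$ and $\rho_{i2}$, and take $T=1$ and $\beta=2\rho_{i2}\sigma^2$. If Algorithm 1 is $\rho$-zCDP for agent $i$ for every admissible loss and optimizer, then*

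$$\rho\ge\frac{\epsilon_{i3}^2}{4\ln(1.25/\delta_{i1})}+4\rho_{i2}.$$

*Proof.* Take $\mathscr L_m(u)=\ln(1+e^{m-u})$ with $m>0$, and compare $z=1$ with $z=-1$. The second derivative of the objective peaks at $\theta=zm$, so $z$ can be read from the objective. An admissible optimizer may therefore return the point $\hat\theta$ at which the derivative equals $z\beta$. This point satisfies

$$\mu\hat\theta=z\beta-z\mathscr L_m'(z\hat\theta)-b_{i1}.$$

Since $\mu|\hat\theta|\le\beta+1+|b_{i1}|$ for all $m$, we have $\mathscr L_m'(z\hat\theta)\to-1$ as $m\to\infty$. Moreover, $\mu^2\sigma_{i2}^2=\beta\sigma^2$. So the scaled broadcast $\mu\theta_i^1$ converges in law to

$$\mathcal N\big(z(1+\beta),\,(1+\beta)\sigma^2\big).$$

Lemmas 1 and 2 now give $\rho\ge2(1+\beta)/\sigma^2=2/\sigma^2+4\rho_{i2}$, which is the stated bound. ∎

**Remark 3.** Theorem 4 shows that the first and last terms of (5) are simultaneously sharp for one iteration. Theorem 3 shows that the middle term cannot be dropped, since its proof excludes every bound of order $\sigma^{-2}$.

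For $\delta_{i1}=10^{-4}$ and $\epsilon_{i3}=0.99\epsilon_{i1}$, these results nearly determine the range of the original claim. It holds on every instance when $\rho_{i2}\le0.013\rho_{i1}$, and it fails on some instance when $\rho_{i2}\ge0.015\rho_{i1}$.

## 5 Conclusions

The privacy theorem for PP-ADMM is false as originally stated. We have proved a corrected theorem under the original hypotheses from a one-dimensional estimate, Hölder's inequality and composition. It yields the original bound for the unchanged algorithm under condition (8), and for all privacy parameters after recalibration. We have not optimized the constant $7$ in (4), and the best dependence on the curvature remains to be determined. We make no claim about the sample complexity results of [7] or about its variant IPP-ADMM, whose privacy proof invokes the original claim and needs separate examination.
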